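# CHARACTERIZATION AND SHARP REGULARITY OF THE SOLUTION MAP IN UNIFORMLY CONVEX PARAMETRIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairs $(f^*,x^*)$ formed by the optimal value function and the solution map of the problem $\min_x f(x,\varepsilon)$ s.t. $x\in R(\varepsilon)$, with $\varepsilon$ in an open convex set, are characterized for three classes of programs. These are the jointly convex programs that are uniformly convex in $x$, the jointly uniformly convex programs, and the programs with a fixed convex feasible set that are concave in $\varepsilon$ and uniformly convex in $x$. For a modulus $d(t)$ that is convex in $t^2$ and prescribed up to a rescaling of $t$, each class is described by one three-point inequality.

In the first class $x^*$ can be nowhere differentiable, even if $f$ is strongly convex in each variable and $\nabla f$ has modulus of continuity $O(tL(t))$, where $L(t)\to\infty$ arbitrarily slowly as $t\to0$. In the other two classes strong convexity forces $x^*\in W^{1,2}_{\rm loc}$. For one parameter every $W^{1,2}$ map occurs, and for two parameters the exponent 2 cannot be raised even with two smooth constraints. In these two classes, with $k$ parameters and $n>k$ variables, the solutions can fill a set of positive volume exactly when $d(t)=O(t^{2n/k})$ as $t\to0$.

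## 1. INTRODUCTION

The object of study is the parametric program

$$\min_x\ f(x,\varepsilon)\quad\text{s.t.}\quad x\in R(\varepsilon)\qquad\qquad P(\varepsilon)$$

where $\varepsilon$ ranges over a nonempty open convex set $S\subset E^k$, $f:E^n\times S\to E^1$, and $R(\varepsilon)\subset E^n$. Every program below is assumed to have a solution for each $\varepsilon\in S$. Our hypotheses make this solution unique. It is denoted by $x^*(\varepsilon)$, and the optimal value by $f^*(\varepsilon)$. We ask which pairs $(f^*,x^*)$ can occur when $f$ is uniformly convex.

Fiacco and Kyparisis (1982), cited below as FK, showed how convexity, uniform convexity and concavity pass from the data to $f^*$ (FK, Propositions 2.2, 2.17 and 3.9). Their results on the dependence of the solutions on $\varepsilon$ concern affine data. They also observed that a jointly convex program has a convex solution set map if $f^*$ happens to be concave (FK, Remark 4.3). This paper determines how far these statements can be strengthened.

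Without a quantitative hypothesis no regularity beyond continuity can be expected. Baes, Diehl and Necoara (2008) proved that every continuous map on a compact convex set is the solution map of a jointly convex program, and Hempel, Goulart and Lygeros (2015) gave a piecewise affine version. Under strong convexity the classical conclusion is Hölder continuity with exponent $1/2$ [see Bonnans and Shapiro (2000, Ch. 4)]. The closest result known to us is due to Ross and Witt Nyström (2020). They proved that, in the unconstrained problem, $x^*$ is differentiable almost everywhere if $f+\kappa|\varepsilon|^2-\sigma|x|^2$ is jointly convex for some $\kappa$ and some $\sigma>0$. We obtain necessary and sufficient conditions, and show that their conclusion can fail at every point if $f$ is jointly convex and strongly convex in each variable separately.

All norms are Euclidean. As in FK, a function $g$ is "uniformly convex with $d$" on a convex set if

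$$g(\lambda a+(1-\lambda)b)\le\lambda g(a)+(1-\lambda)g(b)-\lambda(1-\lambda)d(|a-b|)$$

for all $a,b$ in the set and $\lambda\in(0,1)$. The case $d(t)=\gamma t^2$, $\gamma>0$, is called "strong convexity."

Throughout, $d(t)=\theta(t^2)$, where $\theta:[0,\infty)\to[0,\infty)$ is convex and vanishes exactly at $0$. This covers $t^p$ for $p\ge2$ and is a mild normalization. Indeed, the best modulus $d_0$ of a uniformly convex function has $d_0(t)/t^2$ nondecreasing [see Zălinescu (2002, §3.5)]. For any finite modulus with that property, $\theta(s)=\int_0^s d_0(\sqrt r)\,dr/r$ is convex and $d_0(t/2)\le\theta(t^2)\le d_0(t)$.

Three types of programs will be treated. Let $G=\{(x,\varepsilon)\mid\varepsilon\in S,\ x\in R(\varepsilon)\}$.

- **Type I.** $G$ is convex, $f$ is convex on $G$, and each $f(\cdot,\varepsilon)$ is uniformly convex with $d$ on $R(\varepsilon)$.
- **Type II.** $G$ is convex and $f$ is uniformly convex with $d$ on $G$.
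- **Type III.** $R(\varepsilon)=M$ is a fixed convex set, $f(x,\cdot)$ is concave for each $x\in M$, and each $f(\cdot,\varepsilon)$ is uniformly convex with $d$ on $M$.

A pair $(\varphi,u)$, with $\varphi:S\to E^1$ and $u:S\to E^n$, is called "realizable" in a given type if it equals $(f^*,x^*)$ for a program of that type with modulus $t\mapsto d(ct)$, for some $c>0$. A map $u$ is realizable if some pair $(\varphi,u)$ is. The "midpoint gap" of a scalar or vector function is

$$Jg(a,b)=\tfrac12g(a)+\tfrac12g(b)-g\big(\tfrac12(a+b)\big).$$

Our main result is that $(\varphi,u)$ is realizable if and only if $u$ is continuous, $\varphi$ is convex (concave for type III), and, for some $c>0$ and all $a,b\in S$, the corresponding inequality below holds:

$$d\big(c\,|Ju(a,b)|\big)\le J\varphi(a,b),\tag{I}$$

$$d\big(c\,|(u(a)-u(b),\,a-b)|\big)\le J\varphi(a,b),\tag{II}$$

$$d\big(c\,|u(a)-u(b)|\big)\le -J\varphi(a,b).\tag{III}$$

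The realizing program can always be taken to be unconstrained.

Some elementary facts will be used repeatedly. The function $d$ is convex and increasing, so its inverse $\omega$ is concave. Put $d^*(s)=\sup_{t\ge0}[st-d(t)]$. Then $d(|\cdot|)$ and $d^*(|\cdot|)$ are finite conjugate convex functions. Convexity of $\theta$ gives the first of the following inequalities, and the other two follow from it:

$$d(\lambda t)\ge\lambda^2d(t),\qquad\omega(\lambda s)\le\sqrt\lambda\,\omega(s),\qquad d^*(\lambda s)\le\lambda^2d^*(s)\qquad(\lambda\ge1).\tag{1.1}$$

A convex function with $Jg(a,b)\ge d(|a-b|)$ for all $a,b$ is uniformly convex with $d$, because the difference between its chord and its graph is concave in $\lambda$. If $g$ is uniformly convex with $d$ and has its minimum at $b$, then letting $\lambda\to0$ in the definition gives

$$g(a)\ge g(b)+d(|a-b|).\tag{1.2}$$

Finally, for a convex function $\psi$ on $S$ we choose a subgradient $p(a)$ at each point and write $\ell_a(b)=\psi(a)+p(a)\cdot(b-a)$. Then $p$ is locally bounded and

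$$J\psi(a,b)\le\psi(b)-\ell_a(b)\le(p(b)-p(a))\cdot(b-a).\tag{1.3}$$

## 2. UNIFORM CONVEXITY IN THE DECISION VARIABLE

Given a convex combination $\varepsilon=\sum\lambda_i\varepsilon_i$ of points of $S$, we call $\Delta g=\sum\lambda_ig(\varepsilon_i)-g(\varepsilon)$ the "gap" of $g$. The first result is a quantitative form of FK, Remark 4.3.

**Proposition 2.1**

Let $P(\varepsilon)$ be of type I. Then $f^*$ is convex, $x^*$ is continuous, and $d(|\Delta x^*|)\le\Delta f^*$ for every convex combination.

*Proof:* The point $\bar x=\sum\lambda_ix^*(\varepsilon_i)$ lies in $R(\varepsilon)$. By convexity of $f$ and (1.2),

$$\sum\lambda_if^*(\varepsilon_i)\ge f(\bar x,\varepsilon)\ge f^*(\varepsilon)+d(|\bar x-x^*(\varepsilon)|).$$

This is the asserted inequality. In particular $f^*$ is convex, hence continuous.

Fix $a\in S$ and a small $\rho>0$. A point $\varepsilon$ near $a$ is a convex combination of $a$ and the points $a\pm\rho e_i$, in which the weight of $a$ tends to 1 as $\varepsilon\to a$. Then $\Delta f^*\to0$ and $\bar x\to x^*(a)$, so $x^*(\varepsilon)\to x^*(a)$. ■

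The converse requires two steps. We first pass from midpoints to arbitrary convex combinations.

**Proposition 2.2**

If $\varphi$ is convex, $u$ is continuous and (I) holds, then $d(c'|\Delta u|)\le\Delta\varphi$ for every convex combination, where $c'=c/(4(k+n+1))$.

*Proof:* Fix $a,b\in S$. For $t\in[0,1]$ let $e(t)$ and $g(t)\ge0$ be the gaps of $u$ and $\varphi$ for the combination $(1-t)a+tb$. Both vanish at $0$ and $1$.

Put $\tau(t)=2t$ for $t\le1/2$ and $\tau(t)=2t-1$ otherwise. Then $t$ is the midpoint of $\tau(t)$ and an endpoint of $[0,1]$. The midpoint gaps of $u$ and $\varphi$ for the corresponding pair of points are $e(t)-\frac12e(\tau(t))$ and $g(t)-\frac12g(\tau(t))$. Convexity of $\varphi$ and (I) therefore give

$$g(\tau(t))\le2g(t),\qquad c\,\big|e(t)-\tfrac12e(\tau(t))\big|\le\omega(g(t)).$$

Since $e$ is bounded, iteration and (1.1) yield

$$c\,|e(t)|\le\sum_{j\ge0}2^{-j}\omega(2^jg(t))\le\omega(g(t))\sum_{j\ge0}2^{-j/2}\le4\,\omega(g(t)).$$

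Now take any convex combination. Applying Carathéodory's theorem to the points $(\varepsilon_i,u(\varepsilon_i),\varphi(\varepsilon_i))$, we may assume that it has at most $k+n+2$ terms, without changing either gap. Replace two of the $\varepsilon_i$ by their weighted mean, and repeat until one point remains.

A step that merges total weight $w\le1$ contributes $we$ to $\Delta u$ and $wg\ge0$ to $\Delta\varphi$, where $e$ and $g$ are two-point gaps. By concavity of $\omega$,

$$c\,w|e|\le4w\,\omega(g)\le4\,\omega(wg)\le4\,\omega(\Delta\varphi).$$

There are at most $k+n+1$ steps, and the result follows. ■

Taking the convex hull of the points $(u(\varepsilon),\varepsilon,\varphi(\varepsilon))$ would now give the growth condition (1.2) at the minimizer. Uniform convexity, however, is required on every segment in the $x$-space. The next result supplies it without disturbing the dependence on $\varepsilon$.

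**Proposition 2.3**

Let $H:E^n\times S\to E^1$ be convex in its first argument, and suppose that for some $K\ge1$

$$0\le H(q,\varepsilon)+\varphi(\varepsilon)-q\cdot u(\varepsilon)\le d^*(K|q|)\quad\text{on }E^n\times S.\tag{2.1}$$

Then there is $f:E^n\times S\to E^1$ such that each $f(\cdot,\varepsilon)$ has minimum value $\varphi(\varepsilon)$, attained at $u(\varepsilon)$, and is uniformly convex with $d(c\,\cdot)$. Here $c>0$ depends only on $n$ and $K$. If $H$ is concave in $\varepsilon$, then $f$ is jointly convex. If $H$ is jointly convex, then $f$ is concave in $\varepsilon$.

*Proof:* Let $A=I+\Gamma$, where $\Gamma$ is an $n\times n$ matrix with independent standard normal entries. Define

$$\tilde H(q,\varepsilon)=\mathbb E\big[H(Aq,\varepsilon)+d^*(|Aq|)\big],\qquad f(x,\varepsilon)=\sup_q\,[q\cdot x-\tilde H(q,\varepsilon)].$$

The expectation is finite by (2.1) and (1.1).

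Fix $\varepsilon$. Let $r(q)$ be the middle expression in (2.1) plus $d^*(|q|)$, and put $\tilde r(q)=\mathbb E\,r(Aq)$. Since $\mathbb EA=I$,

$$f(x,\varepsilon)=\varphi(\varepsilon)+\tilde r^*(x-u(\varepsilon)),$$

where $\tilde r^*$ is the conjugate of $\tilde r$. We have $\tilde r(0)=0$, and Jensen's inequality gives $\tilde r\ge r\ge d^*(|\cdot|)$. Hence $0\le\tilde r^*\le d(|\cdot|)$. Thus $f$ is finite and has the required minimum.

For $q\ne0$ the vector $Aq$ has density

$$\pi(q,y)=(2\pi|q|^2)^{-n/2}\exp\big(-|y-q|^2/(2|q|^2)\big).$$

This function is homogeneous of degree $-n$ in $(q,y)$. For $|q|=1$, it and its first two derivatives in $q$ are $O(e^{-|y|^2/4})$. Also, (2.1) and (1.1) imply

$$0\le r(y)\le2K^2\big(1+|y|^2/|q|^2\big)\,d^*(|q|).$$

Differentiating $\tilde r(q)=\int r(y)\pi(q,y)\,dy$ under the integral sign, we obtain a constant $C=C(n,K)\ge1$ with

$$\tilde r(q)\le C\,d^*(|q|),\qquad\|\nabla^2\tilde r(q)\|\le C\,d^*(|q|)/|q|^2\qquad(q\ne0).\tag{2.2}$$

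We claim that, for all $q$ and $w$,

$$J\tilde r(q+w,q-w)\le9C\,d^*(|w|).\tag{2.3}$$

If $|q|\le2|w|$, this follows from the first bound in (2.2), from (1.1) and from $\tilde r\ge0$. If $|q|>2|w|$, every point of the segment $[q-w,q+w]$ has norm greater than $|w|$. Since $d^*(s)/s^2$ is nonincreasing, the second bound in (2.2) then gives (2.3).

By Fenchel's inequality and (2.3),

$$\tfrac12\tilde r^*(x+y)+\tfrac12\tilde r^*(x-y)\ge[q\cdot x-\tilde r(q)]+[w\cdot y-9C\,d^*(|w|)].$$

Maximizing over $q$ and $w$ gives $J\tilde r^*(x+y,x-y)\ge9C\,d(|y|/(9C))$. So $f(\cdot,\varepsilon)$ is uniformly convex with $d(c\,\cdot)$ for $c=1/(18C)$.

If $H$ is concave in $\varepsilon$, so is $\tilde H$, and $f$ is a supremum of jointly convex functions. If $H$ is jointly convex, so is $\tilde H$, because each map $(q,\varepsilon)\mapsto(Aq,\varepsilon)$ is linear. In that case $-f(x,\cdot)=\inf_q[\tilde H(q,\cdot)-q\cdot x]$ is convex, being a partial infimum of a jointly convex function. ■

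**Proposition 2.4**

A pair $(\varphi,u)$ is realizable in type I if and only if $\varphi$ is convex, $u$ is continuous, and (I) holds for some $c>0$. The program may be taken to have $R(\varepsilon)=E^n$.

*Proof:* Necessity is contained in Proposition 2.1. For sufficiency put

$$H(q,\varepsilon)=\sup\sum\lambda_i\,[q\cdot u(\varepsilon_i)-\varphi(\varepsilon_i)],$$

where the supremum is over all convex combinations $\varepsilon=\sum\lambda_i\varepsilon_i$ in $S$. This function is convex in $q$ and concave in $\varepsilon$. Moreover,

$$H(q,\varepsilon)+\varphi(\varepsilon)-q\cdot u(\varepsilon)=\sup\,[q\cdot\Delta u-\Delta\varphi].$$

The right side is nonnegative, by the trivial combination, and at most $d^*(|q|/c')$, by Proposition 2.2. Proposition 2.3 now applies. ■

A continuous map belongs to the "Zygmund class" if $|Ju(a,b)|\le C|a-b|$ for some $C$ and all $a,b$.

**Corollary 2.5**

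Let $d(t)=t^2$. A map is realizable in type I, with an optimal value function having a Lipschitz gradient, if and only if it belongs to the Zygmund class.

*Proof:* If $\nabla\varphi$ is Lipschitz, then $J\varphi(a,b)=O(|a-b|^2)$, and (I) gives necessity. For sufficiency take $\varphi(\varepsilon)=|\varepsilon|^2$, for which $J\varphi(a,b)=|a-b|^2/4$. ■

The Zygmund class contains nowhere differentiable functions. Such functions arise even from objectives that are almost $C^{1,1}$.

**Example 2.6**

Let $L(t)\to\infty$ as $t\to0$. We construct a convex $C^1$ function $f$ on $E^2$ with the following properties:

(a) $f(\cdot,\varepsilon)$ is uniformly convex with $t^2/3$ for every $\varepsilon$, and $f(x,\varepsilon)-\varepsilon^2/4$ is jointly convex;

(b) $\nabla f$ has modulus of continuity $O(tL(t))$ as $t\to0$;

(c) in the unconstrained problem, $f^*(\varepsilon)=\varepsilon^2/2$ and $x^*$ is nowhere differentiable.

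Choose positive integers $b_j$ such that $b_{j+1}\ge2b_j$ and $L(t)\ge j^2$ for $t\le1/b_j$. With $\chi(s)=se^{-s^2}$, set

$$H(q,\varepsilon)=\frac{q^2-\varepsilon^2}{2}+\kappa\sum_{j\ge1}b_j^{-2}\chi(b_jq)\cos b_j\varepsilon,\qquad f(x,\varepsilon)=\max_q\,[qx-H(q,\varepsilon)].$$

Both $|\chi(s)|$ and $|\chi''(s)|$ are $O(\min\{|s|,1/|s|\})$. Hence $\sum_j(|\chi(b_jq)|+|\chi''(b_jq)|)$ is bounded by an absolute constant. For a small fixed $\kappa>0$, every truncation of the series therefore gives

$$\tfrac12\le H_{qq}\le\tfrac32,\qquad H_{\varepsilon\varepsilon}\le-\tfrac12.$$

The series converges uniformly together with its first derivatives. Thus $H$ is $C^1$, the difference quotients of $H_q(\cdot,\varepsilon)$ lie in $[\frac12,\frac32]$, and $H+\varepsilon^2/4$ is concave in $\varepsilon$. The last fact makes $f-\varepsilon^2/4$ jointly convex.

The maximizer $q=q(x,\varepsilon)$ is the unique solution of $H_q(q,\varepsilon)=x$, and $\nabla f=(q,-H_\varepsilon(q,\varepsilon))$. The difference quotients of $f_x(\cdot,\varepsilon)$ are therefore at least $2/3$. This proves (a).

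Put $N(t)=3+\#\{j\mid b_j\le1/t\}$. Over a distance $t$, the gradient of $H$ changes by

$$O\Big(t+\sum_j\min\{t,1/b_j\}\Big)=O(tN(t)).$$

If $(x,\varepsilon)$ moves by $t$, the equation $H_q=x$ shows that $q$ moves by $O(tN(t))$. Dividing this displacement into $O(N(t))$ steps of length at most $t$, we see that $\nabla f$ changes by $O(tN(t)^2)$. The choice of the $b_j$ gives $N(t)^2=O(L(t))$, which proves (b).

The minimum of $f(\cdot,\varepsilon)$ occurs where $q=0$. Hence

$$f^*(\varepsilon)=-H(0,\varepsilon)=\varepsilon^2/2,\qquad x^*(\varepsilon)=H_q(0,\varepsilon)=\kappa\sum_j b_j^{-1}\cos b_j\varepsilon.$$

If an absolutely convergent series $\sum a_j\cos b_j\varepsilon$ with $b_{j+1}\ge2b_j$ is differentiable at one point, then $a_jb_j\to0$ [Katznelson (2004, Ch. V, §1)]. Here $a_jb_j=\kappa$, which proves (c).

**Remark 2.7**

Property (b) is best possible. If $\nabla f$ is Lipschitz and $f(\cdot,\varepsilon)$ is uniformly convex with $\gamma t^2$, then the unconstrained solution satisfies

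$$2\gamma\,|x^*(a)-x^*(b)|\le|\nabla_xf(x^*(a),b)|=O(|a-b|),$$

and so it is differentiable almost everywhere. Note also that the second half of (a) is the partial uniform convexity in $\varepsilon$ of FK, Remark 2.18. That condition can replace joint uniform convexity in the study of $f^*$. Comparison with Proposition 4.1 shows that it cannot do so for $x^*$, even together with strong convexity in $x$.

## 3. JOINT UNIFORM CONVEXITY AND THE CONCAVE CASE

For the two remaining types, the midpoint gap of $f^*$ controls first differences of $x^*$. We begin with the sharp form of FK, Proposition 2.17. Convexity and superadditivity of $\theta$ give

$$\tfrac12d(|z+w|)+\tfrac12d(|z-w|)\ge\theta(|z|^2+|w|^2)\ge d(|z|)+d(|w|).\tag{3.1}$$

**Proposition 3.1**

A pair $(\varphi,u)$ is realizable in type II if and only if $\varphi$ is convex and (II) holds for some $c>0$. The program may be taken to have $R(\varepsilon)=E^n$.

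*Proof:* Write $z(a)=(u(a),a)$. Suppose that the pair comes from a program of type II with modulus $d$. Then $\varphi$ is convex. The midpoint of $z(a)$ and $z(b)$ belongs to $G$, so

$$J\varphi(a,b)\ge\tfrac14d(|z(a)-z(b)|)\ge d(|z(a)-z(b)|/2).$$

The same argument applies to a rescaled modulus.

Conversely, (II) and (1.3) give $\ell_a(\varepsilon)+d(c|z(\varepsilon)-z(a)|)\le\varphi(\varepsilon)$, where $\ell_a$ supports $\varphi$ at $a$. Define

$$f(x,\varepsilon)=\sup_{a\in S}\Big[\ell_a(\varepsilon)+d\big(\tfrac c2|(x,\varepsilon)-z(a)|\big)\Big].$$

Taking $a=\varepsilon$ gives $f\ge\varphi$. The inequality $d((s+t)/2)\le d(s)+d(t)$ gives

$$f(x,\varepsilon)\le\varphi(\varepsilon)+d(c|x-u(\varepsilon)|).$$

So $f$ is finite and has the required minimum. By (3.1), each function in the supremum is jointly uniformly convex with $d(ct/4)$. The same is therefore true of $f$. ■

The corresponding sharpening of FK, Proposition 3.9 is as follows.

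**Proposition 3.2**

A pair $(\varphi,u)$ is realizable in type III if and only if $\varphi$ is concave and (III) holds for some $c>0$. The program may be taken to have $M=E^n$.

*Proof:* Suppose that the pair comes from a program of type III, whose modulus we again denote by $d$. Then $\varphi$ is an infimum of concave functions, hence concave. Let $m=(a+b)/2$. Concavity in $\varepsilon$ and (1.2) give

$$\begin{aligned}\varphi(m)&\ge\tfrac12f(u(m),a)+\tfrac12f(u(m),b)\\&\ge\tfrac12\varphi(a)+\tfrac12\varphi(b)+\tfrac12d(|u(m)-u(a)|)+\tfrac12d(|u(m)-u(b)|).\end{aligned}$$

The last two terms add up to at least $d(|u(a)-u(b)|/2)$.

Conversely, let $\ell_a\ge\varphi$ be an affine function with $\ell_a(a)=\varphi(a)$. Applying (1.3) to $-\varphi$, we obtain $\ell_a(\varepsilon)-\varphi(\varepsilon)\ge d(c|u(a)-u(\varepsilon)|)$. The function

$$H(q,\varepsilon)=\sup_{a\in S}\,[q\cdot u(a)-\ell_a(\varepsilon)]$$

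is jointly convex, and

$$0\le H(q,\varepsilon)+\varphi(\varepsilon)-q\cdot u(\varepsilon)\le\sup_{t\ge0}\,[\,|q|t-d(ct)]=d^*(|q|/c).$$

Proposition 2.3 completes the proof. ■

Both (II) and (III) imply that $u$ is continuous. The two types in fact have the same solution maps.

**Corollary 3.3**

A map $u$ is realizable in type II if and only if it is realizable in type III. This happens exactly when there are a convex function $\psi$ on $S$ and $c>0$ with

$$d(c|u(a)-u(b)|)\le J\psi(a,b)\quad\text{for all }a,b\in S.\tag{3.2}$$

*Proof:* Necessity is clear from the two propositions. Given $\psi$, take $\varphi=-\psi$ for type III. For type II take $\varphi=\psi+d(|\cdot|)$ and use (3.1). ■

## 4. REGULARITY PROPERTIES OF THE SOLUTION MAP

We first treat strong convexity, $d(t)=t^2$. Rescaling $\psi$ then allows us to take $c=1$ in (3.2). As usual, $W^{1,r}$ denotes the Sobolev space of maps that lie in $L^r$ together with their first derivatives. No smoothness of the data and no constraint qualification is assumed in the next result.

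**Proposition 4.1**

Let $d(t)=t^2$. Every map realizable in type II or III belongs to $W^{1,2}_{\rm loc}(S)$. Conversely, if $k=1$, every continuous map in $W^{1,2}(S)$ is realizable in both types.

*Proof:* Let $\zeta\ge0$ be smooth with compact support in $S$. For small $h\in E^k$, (3.2) and a change of variables give

$$\begin{aligned}\int\zeta(\varepsilon)\,|u(\varepsilon+h)-u(\varepsilon-h)|^2\,d\varepsilon&\le\int\zeta(\varepsilon)\,J\psi(\varepsilon+h,\varepsilon-h)\,d\varepsilon\\&=\int\psi(\varepsilon)\,J\zeta(\varepsilon+h,\varepsilon-h)\,d\varepsilon=O(|h|^2).\end{aligned}$$

The difference quotients of $u$ are thus locally bounded in $L^2$, which proves the first assertion.

For the converse, let $m(t)$ be the supremum of the averages of $|u'|$ over the subintervals of $S$ containing $t$. The Hardy–Littlewood maximal theorem gives $m\in L^2(S)$. Choose $\psi$ with $\psi''=8m^2$. On $[a,b]$ we have $m\ge|u(b)-u(a)|/(b-a)$, and hence $J\psi(a,b)\ge|u(b)-u(a)|^2$. Corollary 3.3 applies. ■

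The exponent 2 cannot be improved by assuming smooth data.

**Example 4.2**

Let $g$ be a smooth convex function on $E^1$ with $g(0)=g'(0)=0$ and $g'(t)>0$ for $t>0$. Consider

$$\min_x\ \tfrac12(x_1-\varepsilon_1)^2+\tfrac12x_2^2+|\varepsilon|^2\quad\text{s.t.}\quad x_2\ge1,\quad x_2\ge1+g(x_1)-\varepsilon_2.$$

This is a strongly convex program of type II on $S=E^2$, and it satisfies Slater's condition.

For $t>0$ and $0<s<1$ put $\varepsilon=(t+sg'(t),\,g(t))$. The point $x=(t,1)$ satisfies the Kuhn–Tucker conditions with multipliers $1-s$ and $s$, so it is the solution. The map $(t,s)\mapsto\varepsilon$ is injective and its Jacobian has absolute value $g'(t)^2$. On its image, $\partial x_1^*/\partial\varepsilon_2=1/g'(t)$. The integral of $|\partial x_1^*/\partial\varepsilon_2|^r$ over the part of the image with $t<\rho$ is therefore

$$\int_0^\rho g'(t)^{2-r}\,dt.$$

For $g(t)=t^D$ with $D$ even, it follows that $x^*\notin W^{1,r}$ near the origin whenever $r\ge2+1/(D-1)$. Thus no exponent above 2 is valid for all polynomial programs of this type. For the $C^\infty$ function with $g''(t)=e^{-1/t^2}$, the integral diverges for every $r>2$.

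Convexity can be tested on lines, and one might hope to extend the converse in Proposition 4.1 to several parameters in the same way. This fails even if all hyperplanes are tested.

**Example 4.3**

Let $d(t)=t^2$ and $k\ge2$. We construct a continuous function $u$ on $E^k$ whose restriction to every hyperplane is realizable in type II, although $u$ itself is not.

Let $\mu(t)=(t,t^2,\dots,t^k)$. For $j\ge1$ put $w_j=2^{-4kj}$ and

$$Z_j=\{\mu(t)\mid t\in4w_j\mathbb Z,\ 2^{-j}\le t\le\tfrac32\,2^{-j}\},\qquad u_j=2^j\max\{0,\,w_j-\operatorname{dist}(\cdot,Z_j)\}.$$

The $u_j$ have disjoint supports and tend to zero uniformly, so $u=\sum u_j$ is continuous.

Suppose that $u$ satisfies (3.2) with $c=1$. Let $a_i=\mu(2^{-j}+2iw_j)$ for $0\le i\le2^{-j-2}/w_j$. The values $u(a_i)$ alternate between $2^jw_j$ and $0$. By (1.3),

$$2^{j-2}w_j=\sum_i|u(a_{i+1})-u(a_i)|^2\le\sum_i(p(a_{i+1})-p(a_i))\cdot(a_{i+1}-a_i).$$

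The $p(a_i)$ are bounded independently of $j$. The first and second differences of the $a_i$ are $O(w_j)$ and $O(w_j^2)$, respectively. Summation by parts shows that the right side is $O(w_j)$, a contradiction for large $j$.

Now fix a hyperplane $\Pi=\{\varepsilon\mid\nu\cdot\varepsilon=\beta\}$ with $|\nu|=1$. The set of $t\in[0,1]$ where $|\nu\cdot\mu(t)-\beta|\le w_j$ consists of at most $k$ intervals. If one of them has length $l>0$, Lagrange interpolation on it shows that the coefficients of the polynomial $\nu\cdot\mu(t)-\beta$ are $O(w_jl^{-k})$. Since $|\nu|=1$, we get $l=O(w_j^{1/k})$. Consequently, on $\Pi$ the function $u_j$ vanishes outside at most $k$ balls of radius $\rho_j=C\,2^{-4j}\ge w_j$, with centers $y_{ji}\in\mu([0,1])$. Define

$$\psi_j(\varepsilon)=100\cdot4^j\rho_j\sum_i\sqrt{\rho_j^2+|\varepsilon-y_{ji}|^2}.$$

This function is convex, and its Hessian is at least $8\cdot4^jI$ within distance $2\rho_j$ of each center.

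If $a,b\in\Pi$ and $u_j(a)\ne u_j(b)$, one of the two points, say $a$, lies in one of the balls. Let $b'\in[a,b]$ be at distance $\sigma=\min\{\rho_j,|a-b|\}$ from $a$. The midpoint gap of a convex function does not decrease when the segment is lengthened, so

$$J\psi_j(a,b)\ge J\psi_j(a,b')\ge4^j\sigma^2\ge|u_j(a)-u_j(b)|^2.$$

At most two indices $j$ contribute to $u(a)-u(b)$, and $\sum4^j\rho_j<\infty$. Hence $\psi=2\sum\psi_j$ is a finite convex function satisfying (3.2) on $\Pi$.

We return to a general modulus and determine when the solutions can fill a set of positive volume.

**Proposition 4.4**

Let $n>k$. A map $u:S\to E^n$ that is realizable in type II or III and has an image of positive volume exists if and only if $d(t)=O(t^{2n/k})$ as $t\to0$.

*Proof:* Suppose that $u$ is such a map. Then $u(Q)$ has positive volume for some compact $Q\subset S$. Put $y(a)=a+p(a)$, where $p$ is the chosen subgradient of the function $\psi$ in (3.2). By (1.3),

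$$d(c|u(a)-u(b)|)\le(p(b)-p(a))\cdot(b-a)\le|y(a)-y(b)|^2.$$

For small $t$, the bounded set $y(Q)$ is covered by $O(d(t)^{-k/2})$ cubes of diameter $\sqrt{d(t)}$. Thus $u(Q)$ is covered by the same number of sets of diameter at most $t/c$. It follows that $t^nd(t)^{-k/2}$ is bounded away from zero, as required.

For the converse we use a theorem of Stong (1998): for $k<n$ there is a bijection $F:\mathbb Z^k\to\mathbb Z^n$ with $|F(a)-F(b)|\le C|a-b|^{k/n}$. Assume $F(0)=0$. The maps $a\mapsto N^{-k/n}F(Na)$, defined on $N^{-1}\{1,\dots,N\}^k$, extend to $[0,1]^k$ with uniformly bounded Hölder norms of exponent $k/n$. A subsequence converges uniformly to a map $u$ with the same exponent.

The $N^k$ values of the $N$-th map are $N^{-k/n}$-separated. They are therefore centers of disjoint open balls of radius $N^{-k/n}/2$, whose total volume does not depend on $N$. Along the subsequence, these balls eventually lie in any given neighborhood of the compact set $u([0,1]^k)$. This set thus has positive volume.

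Rescale and translate the cube so that it lies in $S$, and extend $u$ by composing with the projection onto the cube. The extension is bounded and Hölder with exponent $k/n$. If $d(t)=O(t^{2n/k})$, then (3.2) holds with $\psi(\varepsilon)=|\varepsilon|^2$ and $c$ small. ■

For instance, Hilbert's square-filling curve, which is Hölder with exponent $1/2$, is the solution path of a one-parameter program that is jointly uniformly convex with $\gamma t^4$ for some $\gamma>0$. If $d(t)/t^4$ is unbounded near $0$, every planar solution path of type II or III has area zero.

## 5. CONCLUDING REMARKS

We summarize which parts of the argument are new and which are borrowed. The necessity of (I)–(III) comes from keeping track of the solutions in the proofs of FK, and no novelty of method is claimed there. The converses, particularly Proposition 2.4, and the sharpness results appear to be new.

In Section 2, the use of a convex hull to prescribe a solution map goes back to Baes, Diehl and Necoara (2008). Condition (I) with $d(t)=t$, a case outside our class of moduli, defines the delta-convex mappings of Veselý and Zajíček (1989). The doubling iteration in Proposition 2.2 is familiar from approximate convexity [see Ng and Nikodem (1993)]. Proposition 2.3 combines the duality between uniform convexity and uniform smoothness [Zălinescu (2002, §3.5)] with an averaging similar to the regularization of support functions [Schneider (2014, §3.4)].

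In Section 3, the supremum in Proposition 3.1 is a version of the standard formula for strongly convex interpolation [see Taylor, Hendrickx and Glineur (2017)]. In Section 4, Proposition 4.1 adds a sharp integrability statement to the almost everywhere differentiability of Ross and Witt Nyström (2020). The substitution $y=a+p(a)$ in Proposition 4.4 is that of Minty (1962). The idea of obtaining space-filling Hölder maps from Stong's bijections is not ours; to our knowledge it was suggested by Semmes and developed by Badger and Palmer.

Some questions are left open. The characterizations determine the modulus only up to the factor $c$, and our constants for types I and III depend on the dimensions. For $k\ge2$ we have no general description of the solution maps that avoids an auxiliary convex function, and Example 4.3 rules out the most obvious candidate. Finally, the necessity in Proposition 4.4 has been proved for types II and III only.
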